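\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\Exp}{\mathbb{E}}

\title{Streaming Hierarchical Clustering Revisited:\\ Short Proofs and a Space--Approximation Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

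\begin{document}
\maketitle

\begin{abstract}
Assadi, Chatziafratis, \L\k{a}cki, Mirrokni and Wang studied Hierarchical Clustering (HC) under Dasgupta's objective in graph streams. Their main lower bound says that one pass and $\polylog n$ space do not suffice to estimate the optimal cost within a factor $n^{1/2-\delta}$. Its proof takes about sixteen pages and uses two hybrid arguments and hypercontractivity. We show the following.
\begin{itemize}
\item The theorem has a one-page, self-contained proof by reduction from Index. The hard graphs are forests, and the space bound rises to $\Omega(n^{1/2+\delta}/\log n)$.
\item With Set Disjointness in place of Index, the same construction shows that a factor $\alpha$ in $p$ passes needs $\Omega(n/(p\alpha\log n))$ space. This contains both of their lower bounds for estimation.
\item Their intermediate ``One-vs-Many-Expanders'' theorem, which the above proofs bypass, also has a short proof. It uses three players and elementary entropy inequalities.
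\end{itemize}
We also give brief proofs of their other two results, the $\Omega(n^2)$ bound for exact HC and the semi-streaming algorithm.
\end{abstract}

\section{Introduction}

Hierarchical Clustering (HC) arranges a dataset into a tree of nested clusters. Large datasets often arrive as a stream of edges of a similarity graph, and writing down a tree on $n$ points already takes $\Omega(n\log n)$ bits. The \emph{cost} of the best tree, which measures how clusterable the data is, is a single number, so one might hope to estimate it in far less space. Assadi, Chatziafratis, \L\k{a}cki, Mirrokni and Wang~\cite{ACLMW22} showed that even a very crude estimate is out of reach in polylogarithmic space. To do so they introduced a new communication problem and analyzed it by Fourier methods. We ask:
\begin{center}
\emph{Does the hardness of estimating clusterability already follow\\ from the most basic communication problems?}
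\end{center}
It does, and the direct route gives stronger bounds.

\subsection{Background, Problem Definition, and Related Work}

Dasgupta's objective~\cite{Das16} charges each edge its weight times the size of the smallest cluster that contains both endpoints. We write $\OPT(G)$ for the least total charge (see Problem~\ref{prob:HC}). Offline, an $O(\sqrt{\log n})$-approximation can be found in polynomial time~\cite{CC17}. For streams, \cite{ACLMW22} proved four results.
\begin{enumerate}
\item[(a)] One pass and $O(n\log^3 n)$ words give an $O(\sqrt{\log n})$-approximate tree in polynomial time, or an $O(1)$-approximate tree in exponential time (their Theorem~2).
\item[(b)] Estimating $\OPT$ within $o(\log n/\log\log n)$ in $\polylog n$ passes needs $\Omega(n/\polylog n)$ space (their Theorem~3).
\item[(c)] For every constant $\delta>0$, no single-pass algorithm with $\polylog n$ space estimates $\OPT$ within $n^{1/2-\delta}$ with constant probability above $1/2$ (their Theorem~4).
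\item[(d)] Exact HC in one pass needs $\Omega(n^2)$ space (their Result~4 and Theorem~6).
\end{enumerate}
Statement (c) is our main subject. Its authors single it out as their principal lower bound and the hardest part of their work. They derive it from an $\Omega(n^\delta/\log n)$ space bound for \emph{One-vs-Many-Expanders} (their Theorem~5), the problem of telling one expander from $n^{1/2-\delta}$ disjoint ones. That proof passes from a $\Theta(\log n)$-player game to a two-player game, then to a single-edge game, and ends with the Kahn--Kalai--Linial inequality in the manner of~\cite{GKKRW07}. Statement (b) is a reduction from noisy gap cycle counting, whose hardness rests on a streaming XOR lemma and a pointer-chasing bound~\cite{AN21}.

We know of no other proofs of (b), (c), (d) or the expander theorem. For (a), Agarwal, Khanna, Li and Patil~\cite{AKLP22} independently found a shorter and sharper argument. Query lower bounds for estimating $\OPT$, in a different model, appear in~\cite{KKLMW}.

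\subsection{Our Contributions}

Our main result is a strengthening of (c) whose proof relies on no external theorem beyond basic properties of entropy.

\begin{result}[Theorem~\ref{thm:main}]\label{rst:main}
Estimating $\OPT$ within $n^{1/2-\delta}$ in one pass needs $\Omega(n^{1/2+\delta}/\log n)$ space, even on unweighted forests.
\end{result}

Two textbook facts, the hardness of Set Disjointness and the existence of cubic expanders, extend the argument to many passes and to nearly all approximation factors.

\begin{result}[Theorem~\ref{thm:tradeoff}]\label{rst:tradeoff}
For $1\le\alpha\le n/\log^2 n$, estimating $\OPT$ within $\alpha$ in $p$ passes needs $\Omega(n/(p\alpha\log n))$ space.
\end{result}

This implies both (b) and (c). With polylogarithmic space and passes it excludes every factor $n^{1-\delta}$. That exponent is optimal: an unweighted graph with $m$ edges has $2m\le\OPT\le nm$, so counting edges achieves the factor $n/2$.

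Neither proof uses One-vs-Many-Expanders. Since that theorem is of independent interest, we reprove it with the original promise and a slightly better bound.

\begin{result}[Theorem~\ref{thm:ome}]\label{rst:ome}
Telling one expander from $n^{1/2-\delta}$ disjoint expanders in one pass needs $\Omega(n^\delta/\sqrt{\log n})$ space.
\end{result}

Section~\ref{sec:exact} proves (d) in under a page, including for algorithms that output only the tree. Section~\ref{sec:upper} proves (a) in a few lines. The latter is a compressed form of the argument of~\cite{AKLP22}, and we claim no new idea there. Sections~\ref{sec:main}--\ref{sec:upper} are independent of one another, and none uses a result of~\cite{ACLMW22}.

\subsection{Our Techniques}

\paragraph{Estimating the cost.}
Take $k$ disjoint paths with about $n/k$ vertices each. Repeated halving clusters them at cost $O(n\log n)$, as Dasgupta observed~\cite{Das16}. Now tie the paths together with a star. Every balanced cut then has $\Omega(k)$ edges, so the cost becomes $\Omega(kn)$. Thus a gadget on $O(k)$ vertices multiplies the cost by about $k/\log n$, and there are about $n/k$ positions along the paths where it could sit. We give half of each gadget edge to Alice and half to Bob, so the gadget appears exactly at the positions that both select. This is the whole idea behind Results~\ref{rst:main} and~\ref{rst:tradeoff}.

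\paragraph{One versus many expanders.}
In the distribution of~\cite{ACLMW22}, all players' inputs depend on a single hidden labeling. We instead let Alice and Bob label two halves of the graph \emph{independently}, and let a third player join the halves. The labelings stay independent given the messages, so the biases of their coordinates multiply. The join is an order-preserving shift, so the chain rule adds up these products directly.

The ingredients have a history. The game is a relative of Boolean Hidden Matching~\cite{GKKRW07}, and encoding labels in a graph lift follows Verbin and Yu~\cite{VY11}. Multiplying the biases of independent players is used by Kallaugher, Kapralov and Price~\cite{KKP18} and by Assadi and N~\cite{AN21}. Gavinsky~\cite{Gav16} used shifts in place of random matchings, in an analysis that combines entropy with hypercontractivity.

\paragraph{Exact solutions.}
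Like~\cite{ACLMW22}, we reduce from Index using large cliques. We avoid their case analysis by passing to the complement graph, as in~\cite{Das16}, and by counting triples of vertices, as in~\cite{WW18}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\log$ for the binary logarithm, and $n$ is always sufficiently large. For a vertex set $S$, let $\bar S$ be its complement and $\partial S$ the set of edges with exactly one endpoint in $S$. A graph has \emph{expansion at least $\eta$} if $|\partial S|\ge\eta\min(|S|,|\bar S|)$ for all $S$.

\subsection{Problem Definition}

An \emph{HC-tree} on $V$ is a rooted tree $\TT$ with leaf set $V$. A \emph{cluster} is the set of leaves below a node. For $u\ne v$, let $\size_\TT(u,v)$ be the size of the smallest cluster containing both.

\begin{problem}[\cite{Das16}]\label{prob:HC}
Given $G=(V,E,w)$ with positive weights, find an HC-tree minimizing
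\[
\cost_G(\TT)=\sum_{uv\in E}w(uv)\cdot\size_\TT(u,v).
\]
The minimum is denoted by $\OPT(G)$.
\end{problem}

Adding clusters never increases $\size_\TT$, so every binary refinement of an optimal tree is optimal. All graphs in our lower bounds are simple and unweighted.

Fix any constant $\eps>0$. Algorithms may be randomized and may use unlimited time, and they must succeed with probability at least $1/2+\eps$ on every valid input. Constants in our lower bounds may depend on $\eps$. To \emph{estimate $\OPT$ within $\alpha$} is to output a number in $[\OPT,\alpha\cdot\OPT]$.\footnote{For the two-sided convention $[\OPT/\alpha,\alpha\cdot\OPT]$, apply Theorem~\ref{thm:tradeoff} with $\alpha^2$. It still implies (b) and (c).}

\subsection{Standard Facts from Communication Complexity}

Players holding consecutive parts of a stream can simulate an $s$-bit algorithm by passing on its memory. We write $\HH$ for Shannon entropy in nats. The following bound is classical~\cite{Abl96}, and we include the usual proof.

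\begin{fact}[Index]\label{fact:index}
Alice holds $X\subseteq[N]$ and Bob holds $i\in[N]$. If one $s$-bit message from Alice lets Bob decide whether $i\in X$ with probability at least $1/2+\eps$, then $s=\Omega(N)$.
\end{fact}
\begin{proof}
Take $X\in\{0,1\}^N$ and $i$ uniform, and fix the coins so that the average error is at most $1/2-\eps$. Let $M$ be the message, $p_i$ the error on index $i$, and $h$ the binary entropy function. Subadditivity, Fano's inequality and concavity give
\[
(N-s)\ln2\le\HH(X\mid M)\le\sum_i\HH(X_i\mid M)\le\sum_i h(p_i)\le N\cdot h(1/2-\eps).
\]
Since $h(1/2-\eps)<\ln 2$, the claim follows.
\end{proof}

\section{A Lower Bound for Estimating the Optimal Cost}\label{sec:main}

In this section we prove the main theorem and then its multi-pass extension.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2]$. Every single-pass algorithm that estimates $\OPT$ within $n^{1/2-\delta}$ on $n$-vertex forests uses $\Omega(n^{1/2+\delta}/\log n)$ bits.
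\end{theorem}

\subsection{The Construction}

Let $H$ be a graph with $k$ vertices, at most $2k$ edges, and expansion at least $\eta\in(0,1]$, where $2\le k\le n/3$. Fix an orientation of its edges. Put $N=\lfloor n/(3k)\rfloor$, so that $n/6\le kN\le n/3$. For $X,Y\subseteq[N]$, define $G=G(H,X,Y)$ as follows.
\begin{itemize}
\item For each vertex $u$ of $H$ there is a path $u_1u_2\cdots u_N$. Alice inserts these $k$ paths.
\item For each edge $e=(u,v)$ of $H$ and each $j\in[N]$ there is a \emph{midpoint} $e_j$. Alice inserts the edge $u_je_j$ if $j\in X$. Bob inserts the edge $e_jv_j$ if $j\in Y$.
\end{itemize}
This uses at most $3kN\le n$ vertices, and we add isolated vertices to reach $n$.

\begin{lemma}\label{lem:high}
If $X\cap Y\ne\emptyset$, then $\OPT(G)\ge\eta kn/108$.
\end{lemma}
\begin{proof}
Take an optimal binary tree. Walk down from the root, always entering a child with the most path vertices. Stop at the first cluster $S$ that holds at most two thirds of the $kN$ path vertices. It holds at least one third of them, so each edge of $\partial S$ costs at least $|S|\ge n/18$. It remains to show that $|\partial S|\ge\eta k/6$.

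This is clear if at least $k/6$ paths meet both $S$ and $\bar S$, so suppose that fewer do. Each of $S$ and $\bar S$ meets at least $k/3$ paths, and hence contains at least $k/6$ whole paths. Pick $j\in X\cap Y$ and let $U=\{u\in V(H):u_j\in S\}$. Both $U$ and its complement have size at least $k/6$, so at least $\eta k/6$ edges $e=(u,v)$ of $H$ have exactly one endpoint in $U$. For each of them, $G$ contains both $u_je_j$ and $e_jv_j$, and one of these two edges lies in $\partial S$.
\end{proof}

If $X\cap Y=\emptyset$, every midpoint has degree at most one. In this case, call a path vertex together with its adjacent midpoints a \emph{bunch}. The bunches are vertex-disjoint stars.

\begin{lemma}\label{lem:low}
If $X\cap Y=\emptyset$, then $\OPT(G)\le n\log n+\sum_{B}|B|^2$, where $B$ ranges over the bunches.
\end{lemma}
\begin{proof}
First split $G$ into its connected components, which cuts no edge. Apart from isolated vertices, each component is a chain of $N$ bunches. Halve all the chains repeatedly, reaching single bunches after $\lceil\log N\rceil\le\log n$ rounds. Each halving cuts one edge, which costs the size of the cluster being halved. The clusters in one round are disjoint, so a round costs at most $n$. Finally, split each bunch $B$ into singletons, at cost at most $|B|^2$.
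\end{proof}

\subsection{Single-Pass Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=n^{1/2-\delta}$ and $k=\lceil217\,\alpha\log n\rceil$, so $k\le\sqrt n$. Let $H$ be the star on $k$ vertices, oriented towards its center. It has expansion at least $1$. Given an Index instance $(X,i)$, the players run the algorithm on the forest $G=G(H,X,\{i\})$, with Alice's edges first.
\begin{itemize}
\item If $i\notin X$, one bunch has $k$ vertices and all others have at most two. By Lemma~\ref{lem:low}, $\OPT(G)\le n\log n+k^2+2n\le2n\log n$.
\item If $i\in X$, then Lemma~\ref{lem:high} gives $\OPT(G)\ge kn/108>\alpha\cdot2n\log n$.
\end{itemize}
The estimate therefore tells Bob whether $i\in X$. By Fact~\ref{fact:index}, the memory has $\Omega(N)=\Omega(n^{1/2+\delta}/\log n)$ bits.
\end{proof}

\subsection{Multi-Pass Algorithms}

\begin{theorem}\label{thm:tradeoff}
Let $1\le\alpha\le n/\log^2n$. Every $p$-pass algorithm that estimates $\OPT$ within $\alpha$ on $n$-vertex graphs of maximum degree at most $5$ uses $\Omega(n/(p\alpha\log n))$ bits.
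\end{theorem}

We use two classical results, which are needed nowhere else in the paper.

\begin{proposition}[\cite{KS92,Raz92}]\label{prop:disj}
If Alice holds $X\subseteq[N]$ and Bob holds $Y\subseteq[N]$, then deciding whether $X\cap Y=\emptyset$ with probability at least $1/2+\eps$ takes $\Omega(N)$ bits of communication, in any number of rounds.
\end{proposition}

\begin{proposition}[\cite{Bol88}]\label{prop:cubic}
There is a constant $\eta\in(0,1]$ such that, for every sufficiently large even $k$, some $3$-regular graph on $k$ vertices has expansion at least $\eta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $k$ be the least even integer above $216\,\alpha\log n/\eta$, and take $H$ from Proposition~\ref{prop:cubic} with any orientation. Then $G=G(H,X,Y)$ has maximum degree at most $5$. If $X\cap Y=\emptyset$, every bunch has at most four vertices, so Lemma~\ref{lem:low} gives $\OPT(G)\le n\log n+4n\le2n\log n$. Otherwise Lemma~\ref{lem:high} gives $\OPT(G)>\alpha\cdot2n\log n$. An $s$-bit algorithm thus decides disjointness with at most $2ps$ bits of communication. By Proposition~\ref{prop:disj}, $ps=\Omega(N)=\Omega(n/(\alpha\log n))$.
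\end{proof}

\section{A Lower Bound for One-vs-Many-Expanders}\label{sec:ome}

Taking $t=n^{1/2-\delta}$ in the next theorem gives Theorem~5 of~\cite{ACLMW22}, improved by a factor $\sqrt{\log n}$ and without parallel edges.

\begin{theorem}\label{thm:ome}
Fix $\delta\in(0,1/2)$, and let $t$ divide $n$ with $2\le t\le n^{1/2-\delta}$. Put $\nu=n/t$, $\mu=\lfloor10\nu\log n\rfloor$ and $d=\lfloor\log n\rfloor$. Call a graph an \emph{expander} if it has expansion at least $d/41$. Every single-pass algorithm that distinguishes the following two cases uses $\Omega\big(\sqrt n/(t\sqrt{\log n})\big)$ bits.
\begin{itemize}
\item \textbf{One:} the input is an expander with $n$ vertices and $t\mu$ edges.
\item \textbf{Many:} the input is a disjoint union of $t$ expanders, each with $\nu$ vertices and $\mu$ edges.
\end{itemize}
\end{theorem}

We define two input distributions, check that they satisfy the promise, and then prove the entropy inequality that makes them hard to tell apart.

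\subsection{Step One: The Input Distributions}

We begin with a routine fact about random graphs.

\begin{claim}\label{clm:template}
For $\sqrt n/3\le r\le n$, some graph on $r$ vertices has at most $9r\log n$ edges and expansion at least $\log n$.
\end{claim}
\begin{proof}
Include each pair independently with probability $16\log n/r$. A set $S$ of size $j\le r/2$ has $\Exp|\partial S|\ge8j\log n$. By the Chernoff bound,
\[
\Pr\big[|\partial S|<j\log n\big]\le\exp\big(-\tfrac12(7/8)^2\cdot 8j\log n\big)\le n^{-3j}.
\]
So expansion fails with probability at most $\sum_{j\ge1}n^{-2j}=o(1)$. By Markov's inequality, the edge bound holds with probability at least $1/9$.
\end{proof}

Let $L=\lfloor\nu/(5d)\rfloor$, so that $\nu/10\le Ld\le\nu/5$. Take disjoint sets $A$ and $B$ of sizes $\lfloor\nu/2\rfloor$ and $\lceil\nu/2\rceil$, carrying graphs $H_A$ and $H_B$ from Claim~\ref{clm:template}. Since $9\nu\log n+Ld^2\le\mu=o(\nu^2)$, we may add edges to these graphs until they have exactly $\mu-Ld^2$ edges in total. Fix disjoint $d$-element sets $A_1,\dots,A_L\subseteq A$ and $B_1,\dots,B_{2L}\subseteq B$.

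The input graph has vertex set $(A\cup B)\times\ZZ_t$. Alice holds $x\in\ZZ_t^L$ and Bob holds $y\in\ZZ_t^{2L}$. Let $\phi:A\cup B\to\ZZ_t$ equal $x_i$ on $A_i$, $y_j$ on $B_j$, and $0$ elsewhere. Partition the vertices into $2t$ \emph{blocks}
\[
A^c=\{(v,\phi(v)+c):v\in A\},\qquad B^c=\{(v,\phi(v)+c):v\in B\}\qquad(c\in\ZZ_t).
\]
A third player, Carol, holds $\sigma\in[L]$ and $z\in\ZZ_t^L$. The stream has three parts, in this order.
\begin{enumerate}
\item Alice inserts a copy of $H_A$ on each block $A^c$.
\item Bob inserts a copy of $H_B$ on each block $B^c$.
\item For all $i\in[L]$ and $g\in\ZZ_t$, Carol inserts all $d^2$ edges between $A_i\times\{g\}$ and $B_{i+\sigma}\times\{g+z_i\}$.
\end{enumerate}
The result is a simple graph with $t\mu$ edges. For each $i$ and $c$, Carol has placed $d^2$ edges between $A^c$ and $B^{c+\Delta_i}$, where
\[
\Delta_i=z_i-(y_{i+\sigma}-x_i).
\]
In both distributions, $x$, $y$ and $\sigma$ are independent and uniform. In $\mathcal D_{\rm one}$, the vector $z$ is uniform and independent of them. In $\mathcal D_{\rm many}$, we set $z_i=y_{i+\sigma}-x_i$ for all $i$.

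\subsection{Step Two: Expansion}

\begin{lemma}\label{lem:promise}
A graph from $\mathcal D_{\rm many}$ is always in case \textbf{Many}. A graph from $\mathcal D_{\rm one}$ is in case \textbf{One} with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Consider the subgraph induced by $q$ of Alice's blocks and $q$ of Bob's. Suppose that each of the former is joined to each of the latter by at least $Ld^2/(2q)\ge d\nu/(20q)$ edges. We claim that this subgraph is an expander.

Given a set $S$ of its vertices, let $S'$ be the union of the blocks that have a majority in $S$, and let $D=S\triangle S'$. Each block has expansion at least $d$, so $\partial S$ has at least $d|D|$ edges inside blocks. Every edge of $\partial S'$ runs between blocks, and it either lies in $\partial S$ or touches $D$. At most $d|D|$ of them touch $D$, because a vertex has at most $d$ neighbors outside its block. Hence
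\[
|\partial S|\ge d|D|\qquad\text{and}\qquad|\partial S|\ge|\partial S'|.
\]
One of $S'$ and $\bar S'$ consists of $b\le q$ blocks, say $b_1$ of Alice's and $b_2$ of Bob's. The number of Alice--Bob pairs of blocks that it separates is $bq-2b_1b_2\ge bq/2$. Therefore $|\partial S'|\ge bd\nu/40$, and
\[
\min(|S|,|\bar S|)\le b\nu+|D|\le41\,|\partial S|/d.
\]
This proves the claim.

Under $\mathcal D_{\rm many}$, every $\Delta_i$ is $0$. The components are the sets $A^c\cup B^c$, each with $\mu$ edges, and the claim applies to each with $q=1$.

Under $\mathcal D_{\rm one}$, the $\Delta_i$ are independent and uniform. By the Chernoff bound, every element of $\ZZ_t$ occurs at least $L/(2t)$ times among them, except with probability $te^{-L/(8t)}$. This is $o(1)$ because $L/t\ge n^{2\delta}/(10\log n)$. The claim then applies with $q=t$.
\end{proof}

\subsection{Step Three: An Entropy Inequality for Shifts}

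For a distribution $P$ on a finite set $\Omega$, or a random variable with that law, define the \emph{deficiency} $\df(P)=\ln|\Omega|-\HH(P)$. It is the KL-divergence of $P$ from the uniform distribution $U$. Pinsker's inequality and the bound $\ln\xi\le\xi-1$ give
\begin{equation}\label{eq:pinsker}
\tfrac12\|P-U\|_1^2\le\df(P)\le|\Omega|\cdot\|P-U\|_2^2\le|\Omega|\cdot\|P-U\|_1^2.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $X\in\ZZ_t^L$ and $Y\in\ZZ_t^{2L}$ be independent random vectors, and let $Z^\sigma=(Y_{i+\sigma}-X_i)_{i\in[L]}$. Then
\[
\sum_{\sigma=1}^L\df(Z^\sigma)\le4t\cdot\df(X)\cdot\df(Y).
\]
\end{lemma}
\begin{proof}
First take independent elements of $\ZZ_t$ with laws $P$ and $Q$, and let $R$ be the law of the second minus the first. Then
\[
R(g)-\tfrac1t=\sum_{h\in\ZZ_t}\big(P(h)-\tfrac1t\big)\big(Q(g+h)-\tfrac1t\big),
\]
so $\|R-U\|_1\le\|P-U\|_1\|Q-U\|_1$. By~\eqref{eq:pinsker},
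\begin{equation}\label{eq:product}
\df(R)\le4t\cdot\df(P)\cdot\df(Q).
\end{equation}

Put $a_i=\ln t-\HH(X_i\mid X_{<i})$ and $b_j=\ln t-\HH(Y_j\mid Y_{<j})$. These numbers are nonnegative, and by the chain rule they sum to $\df(X)$ and $\df(Y)$ respectively. The prefixes $X_{<i}$ and $Y_{<i+\sigma}$ determine $Z^\sigma_{<i}$. Given these prefixes, $X_i$ and $Y_{i+\sigma}$ are independent, and the law of each depends only on its own prefix. Applying~\eqref{eq:product} and averaging over the two independent prefixes gives
\[
\ln t-\HH(Z^\sigma_i\mid Z^\sigma_{<i})\le\ln t-\HH(Z^\sigma_i\mid X_{<i},Y_{<i+\sigma})\le4t\,a_ib_{i+\sigma}.
\]
Sum over $i$ and $\sigma$. The left side becomes $\sum_\sigma\df(Z^\sigma)$, and on the right each product $a_ib_j$ appears at most once.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:ome}]
Consider an $s$-bit algorithm. By Lemma~\ref{lem:promise}, its probability of answering \textbf{One} is larger under $\mathcal D_{\rm one}$ than under $\mathcal D_{\rm many}$ by at least $2\eps-o(1)$. Fix its coins so that this remains true. Let $\Pi$ be the pair of memory states after Alice's edges and after Bob's edges. The answer is a function of $(\Pi,\sigma,z)$, and $(\Pi,\sigma)$ has the same law under both distributions.

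The first state depends only on $x$, and the second only on the first state and $y$. So the pairs $(x,y)$ with $\Pi=\pi$ form a product set. Conditioned on $\Pi=\pi$, the vectors $x$ and $y$ are therefore independent, and their deficiencies add up to $\lambda_\pi=\ln(1/\Pr[\Pi=\pi])$. The product of the deficiencies is at most $\lambda_\pi^2/4$, so Lemma~\ref{lem:shift} gives $\Exp_\sigma\df(Z^\sigma)\le t\lambda_\pi^2/L$.

Given $(\pi,\sigma)$, the vector $z$ has the law of $Z^\sigma$ under $\mathcal D_{\rm many}$ and is uniform under $\mathcal D_{\rm one}$. By~\eqref{eq:pinsker}, these two laws have total variation distance at most $\sqrt{\df(Z^\sigma)/2}$. Averaging over $\sigma$ with Jensen's inequality, and then over $\pi$, we obtain
\[
2\eps-o(1)\le\sqrt{\frac t{2L}}\cdot\Exp_\pi\lambda_\pi=\sqrt{\frac t{2L}}\cdot\HH(\Pi)\le\sqrt{\frac t{2L}}\cdot2s\ln2.
\]
Since $L/t\ge n/(10t^2\log n)$, the theorem follows.
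\end{proof}

\section{A Lower Bound for Exact Solutions}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Every single-pass algorithm that outputs $\OPT(G)$ uses $\Omega(n^2)$ bits. The same holds for algorithms that output an optimal HC-tree.
\end{theorem}

We work with the complement $F$ of $G$. For a binary tree $\TT$, define
\[
\loss(\TT)=\sum_{ab\in E(F)}\big(n-\size_\TT(a,b)\big).
\]
This counts the pairs $(ab,c)$ in which $ab\in E(F)$ and $c$ lies outside the smallest cluster containing $a$ and $b$. In a binary tree, exactly two vertices of each triple lie in the smallest cluster containing the other two. So every binary tree costs $2\binom n2+2\binom n3$ on the complete graph, and
\begin{equation}\label{eq:complement}
\cost_G(\TT)=2\tbinom n2+2\tbinom n3-n|E(F)|+\loss(\TT).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
An isolated vertex does not change $\OPT$, and deleting it from an optimal tree leaves an optimal tree. So we may assume $n=2q+1$. Let $N=\lfloor q/4\rfloor$, and partition the vertices into sets $L,R,P,Q$ of sizes $N$, $N$, $q-N+1$ and $q-N$. Note that $|P|,|Q|\ge3N$.

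We reduce from Index on $N^2$ bits. Alice holds a bipartite graph $H\subseteq L\times R$. Bob holds $(u,v)\in L\times R$ and wants the indicator $x$ of $uv\in H$. Along with the memory state, Alice sends all degrees in $H$, using $O(n\log n)$ bits. Let $d_u$ and $d_v$ be the degrees of $u$ and $v$. If $d_v=0$ then Bob knows $x$, so assume $d_v\ge1$. The sets
\[
A=P\cup(L\setminus\{u\}),\qquad B=Q\cup(R\setminus\{v\})\cup\{u\}
\]
have size $q$ each and cover every vertex except $v$. Let $F$ consist of $H$, all pairs in $A\times Q$ and $P\times B$, and $d_v-1$ edges from $v$ to $Q$. The stream is the complement $G$ of $F$. Alice inserts its edges inside $L\cup R$, and Bob inserts the rest.

Suppose that the root of a binary tree splits the vertices as $(A\cup\{v\},B)$ or as $(A,B\cup\{v\})$. An edge of $F$ inside one side loses at least the size of the other side. Each side induces a forest in $F$, so splitting it by a proper $2$-coloring achieves this bound for all edges at once. The least losses for these two root splits are therefore
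\[
\ell_A=q(d_v-x)+(q+1)(d_u-x),\qquad\ell_B=q(d_u+d_v-1)<2qN.
\]

Every other root split loses at least $3N(q-1)\ge2qN$. To see this, suppose first that it divides $A$. Then it separates at least $q-1$ pairs $\{a,a'\}\subseteq A$. For each such pair, every $w\in Q$ lies on the side of one of the two, say $a$, and the loss counts $(wa,a')$. If the split divides $B$, argue in the same way with $P$. The only remaining split is $(\{v\},A\cup B)$, where each edge in $A\times Q$ loses at least one.

Finally, $\ell_A-\ell_B=q+d_u-(2q+1)x$, which is positive for $x=0$ and negative for $x=1$. So $x=0$ exactly when the least loss equals $\ell_B$. Bob knows $\ell_B$ and $|E(F)|$, so by~\eqref{eq:complement} he can test this from $\OPT(G)$. Given an optimal tree instead, he refines it to a binary tree and checks whether its root split puts $v$ with $B$. Fact~\ref{fact:index} now shows that the memory has $\Omega(N^2)-O(n\log n)=\Omega(n^2)$ bits.
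\end{proof}

\section{A Semi-Streaming Algorithm}\label{sec:upper}

For completeness we derive the algorithmic result of~\cite{ACLMW22}, in the sharper form due to~\cite{AKLP22}.

\begin{theorem}\label{thm:upper}
Fix $\gamma\in(0,1)$. After one deterministic pass over a weighted graph, using $O(n\log^3n)$ words, one can find an $O(\sqrt{\log n})$-approximate HC-tree in polynomial time, or a $\frac{1+\gamma}{1-\gamma}$-approximate one in exponential time.
\end{theorem}

The proof uses two published algorithms, on which~\cite{ACLMW22} also rely. The first is deterministic, takes one pass, polynomial time and $O(\gamma^{-2}n\log^3n)$ words, and computes a weighted graph $G'$ in which every cut has $1\pm\gamma$ times its weight in $G$~\cite{BSS12,McG14}. The second finds an $O(\sqrt{\log n})$-approximate HC-tree of a weighted graph offline in polynomial time~\cite{CC17}.

\begin{proof}
Fix any HC-tree $\TT$. Following~\cite{CC17}, for $r\ge0$ let $\mathcal P_r$ be the partition of $V$ into maximal clusters of size at most $\max(r,1)$. It separates distinct vertices $u$ and $v$ exactly when $r<\size_\TT(u,v)$. Hence
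\[
\cost_G(\TT)=\frac12\sum_{r=0}^{n-1}\sum_{C\in\mathcal P_r}w(\partial C).
\]
This is a nonnegative combination of cut weights, so $\cost_{G'}(\TT)=(1\pm\gamma)\cost_G(\TT)$ for every $\TT$. It remains to run the offline algorithm, or exhaustive search, on $G'$.
\end{proof}

\end{document}
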